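# Boundary Value Problem for a Nonlinear Controllable System with an Unknown Taylor Remainder: the Optimal Order of Convergence and a Dini Criterion

Claude

*Autonomous unpublished manuscript*

A smooth stationary system satisfying the Kalman condition is transferred in unit time between two points near an equilibrium. Its right-hand side contains an unknown, possibly time-dependent remainder that vanishes at the target. For a sufficiently small remainder of order $p$, the least guaranteed miss with $m$ exact state measurements is shown to be $\exp(-\Theta(q^m))$ whenever $q>1$. Here $q=p$ if the target is an equilibrium of the uncontrolled system, and otherwise $q=(p+1)/D$, where $D$ is a degree of nonholonomy. Remainders bounded by a small multiple of $\rho\,\omega(\rho)$, with $\omega$ a concave modulus, are then considered for an equilibrium target of controllability index $\kappa\ge2$. A continuous synthesizing control that always brings the state to the target and the control to zero exists exactly when $\int_0^1\omega(\rho)^{1/(\kappa-1)}d\rho/\rho<\infty$. An interorbital flight serves as an example.

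## 1. Introduction

A feedback can solve a boundary value problem exactly even when the system is not known exactly. Kvitko, Firyulina and Eremin [1] transfer a nonlinear system of order $n$ to a point $\bar x$ that need not be an equilibrium; see [2, 3] for later developments. Their control is computed from a Taylor polynomial of the right-hand side at $(\bar x,0)$. The remainder, of order $4n-1$, enters their proof only through an estimate, and the state is measured continuously. We ask what such an estimate is worth. How much accuracy does it allow per measurement, and how weak can it be if the transfer is to remain exact?

Feedbacks with singular gains are now widely studied as prescribed-time controls [4–6], mostly through sufficient conditions. The converse results [7, 8] concern measurement noise and bounds on the gain, neither of which is present here. In [9] local controllability is shown, under a growth condition, to survive perturbations of high order, but the control may depend on the perturbation. Repeated correction of a trajectory is a well-established idea [10–13], and our upper estimate for an equilibrium target is an iteration of this familiar kind. To our knowledge, the matching lower estimates, the order for a non-equilibrium target and the integral criterion are new.

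The model is the system
$$\dot x=f(x,u),\qquad x\in R^n,\quad u\in R^r,\quad t\in[0,1], \tag{1.1}$$
where
$$f\in C^\infty(R^n\times R^r;R^n),\qquad f(0,0)=0, \tag{1.2}$$
$$\operatorname{rank}(B,AB,\dots,A^{n-1}B)=n,\qquad A=f_x(0,0),\quad B=f_u(0,0). \tag{1.3}$$
The restrictions are
$$\|u\|<N,\qquad \|x\|<N_1. \tag{1.4}$$
Given a target $\bar x$, put $\rho=\|x-\bar x\|+\|u\|$. A *motion* is an absolutely continuous solution of
$$\dot x=f(x,u)+F(t),\qquad \|F(t)\|\le L\,\Omega(\rho(t)). \tag{1.5}$$
Here $\Omega$ is nondecreasing, and nothing else is known about the measurable function $F$. A Taylor remainder of order $p$ corresponds to $\Omega(\rho)=\rho^p$. The initial state is $x(0)=x^0\ne\bar x$; in [1], $x^0=0$. The target is called *resting* if $f(\bar x,0)=0$ and *moving* otherwise.

A *strategy with $m$ measurements* uses moments $0=t_0\le t_1\le\dots\le t_{m+1}=1$. At $t_k$, knowing $x(t_0),\dots,x(t_k)$, it chooses $t_{k+1}$ and a measurable control on $[t_k,t_{k+1})$. All its motions must obey (1.4). The least guaranteed miss is
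$$E_m=\inf_{\text{strategies}}\ \sup_{\text{motions}}\|x(1)-\bar x\|.$$
A *synthesizing control* is a feedback $u=U(t,x)$ continuous on $[0,1)\times R^n$. It is *exact* if all its motions obey (1.4) and satisfy $\rho(t)\to0$ as $t\to1$.

**Problem:** To find the rate of decrease of $E_m$ and, for a resting target, to decide when an exact synthesizing control exists.

Two integers enter the answer. The controllability index of the pair $f_x(\bar x,0)$, $f_u(\bar x,0)$, that is, the least number of blocks giving its Kalman matrix rank $n$, is denoted by $\kappa$. The degree of nonholonomy $D$ is the least $d$ such that the vector fields
$$X=\partial_t+f(x,u)\cdot\partial_x,\qquad Y_j=\partial_{u_j},\quad j=1,\dots,r, \tag{1.6}$$
and their Lie brackets of length at most $d$ span $R^{1+n+r}$ at the point $(1,\bar x,0)$.

**Theorem 1.** Let (1.2) and (1.3) hold. There is $\varepsilon>0$ such that, for distinct $x^0,\bar x$ of norm less than $\varepsilon$, we have $2\le D\le n+1$ and the following is true. Let $\Omega(\rho)=\rho^p$, $p\ge1$, and put
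$$q=\frac{p+1}{D}\ \text{ for a moving target},\qquad q=p\ \text{ for a resting target}.$$
For every sufficiently small $L>0$ there are $c,C>0$ such that, for all $m\ge1$,
$$\exp(-Cq^m)\le E_m\le\exp(-cq^m)\qquad\text{if }q>1, \tag{1.7}$$
$$\exp(-Cm)\le E_m\le\exp(-cm)\qquad\text{if }q=1\text{ and the target is moving}. \tag{1.8}$$
The lower estimates hold for every $L>0$. The upper ones are achieved with continuous controls and with moments fixed in advance.

The bound on $L$ may depend on the target. For $p\ge2n$, which includes the order used in [1], smallness of $L$ can be exchanged for smallness of $\varepsilon$ (see the Corollary in Section 5).

For a resting target, the boundary case $q=1$ has to be examined on a finer scale.

**Theorem 2.** Let $f,x^0,\bar x$ be as in Theorem 1, with a resting target and $\kappa\ge2$. Let $\Omega(\rho)=\rho\,\omega(\rho)$, where $\omega$ is continuous, concave, nondecreasing and vanishes exactly at zero. If
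$$\int_0^1\omega(\rho)^{1/(\kappa-1)}\,\frac{d\rho}{\rho}<\infty, \tag{1.9}$$
then for all sufficiently small $L$ there is an exact synthesizing control of the form $u=u^0(t)+M(t)(x-\bar x)$. If the integral diverges, then no exact synthesizing control, linear or nonlinear, exists for any $L>0$.

For example, if $\omega(\rho)=(\ln1/\rho)^{-\beta}$ near zero, the condition is $\beta>\kappa-1$. In particular, the bound $o(\rho)$, which suffices for asymptotic stabilization by the first approximation, does not suffice for an exact transfer.

The idea of the proofs is that every correction creates a new error, since it keeps $\rho$ away from zero. At a moving target an error $e$ is best removed during the last $s\approx e^{1/D}$ units of time, by a control of size $s$. This leaves an error $s^{p+1}\approx e^q$. We realize this correction near a periodic solution of an auxiliary system and show that no other control does better. At a resting target, reducing the error by a fixed factor takes time of order $\omega^{1/(\kappa-1)}$, and (1.9) says that these times have a finite sum.

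## 2. Auxiliary system construction

Only the values of $f$ in the area (1.4) matter, so we assume that $f$ has compact support. Positive constants $c,C$ may change from line to line. They never depend on the strategy or on the number of a step.

At $x=0$, $u=0$ the bracket $\operatorname{ad}_X^kY_j$, $k\ge1$, equals, up to sign, the $j$-th column of $A^{k-1}B$. By (1.3) and continuity, $2\le D\le n+1$ and $\kappa\le n$ for all small $\bar x$.

Let $o=(1,\bar x,0)$. The *order* of a smooth function is the least $k$ such that some product of $k$ fields (1.6), applied to it, is nonzero at $o$. We use the following facts about bracket generating fields [14; 15, Section 3].

- There are coordinates centered at $o$, called *privileged*, such that for each $d$ the number of coordinates of order at most $d$ equals the dimension spanned at $o$ by the brackets of length at most $d$.
- Give privileged coordinates their orders as weights. Then the order of a function is the least weighted degree occurring in its Taylor series.
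- The parts of weighted degree $-1$ of the fields, called their nilpotent approximation, are bracket generating at every point.

In our case there are $1+r$ coordinates of order one and $n$ coordinates $\tilde z_i$ of orders $2\le w_1\le\dots\le w_n=D$. Put $z_i(t,x)=\tilde z_i(t,x,0)$. By Taylor's formula in $u$,
$$z_i=\sum_{|k|<D}\frac{(-u)^k}{k!}\,\partial_u^k\tilde z_i+\sum_{|k|=D}u^k\phi_{ik}$$
with smooth $\phi_{ik}$. Every term has order at least $w_i$. Since $Y_j\tilde z_i(o)=0$, we have $dz_i=d\tilde z_i$ at $o$, so the order of $z_i$ is exactly $w_i$.

Put $s=1-t$. At $o$ the forms $dz_i$ vanish on the fields (1.6), while $ds,du_1,\dots,du_r$ are independent on their span. Hence $(s,z,u)$ are privileged coordinates, and $z_x$ is invertible near $(1,\bar x)$. In a small compact neighborhood of this point the system (1.5) becomes
$$\dot z=G(s,z,u)+z_xF,\qquad G_i=Xz_i. \tag{2.1}$$
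The order of $G_i$ is at least $w_i-1$. Therefore, for $s\ge0$ and $\|u\|\le N$,
$$|G_i|\le C\,(s+\|u\|+|z|_w)^{w_i-1},\qquad |z|_w=\max_j|z_j|^{1/w_j}. \tag{2.2}$$

We combine the exponential change of time from [1] with a dilation:
$$s=e^{-\tau},\qquad z_i=s^{w_i}y_i,\qquad u=sv. \tag{2.3}$$
For $F=0$ this gives
$$\frac{dy}{d\tau}=Wy+H(s,y,v),\qquad W=\operatorname{diag}(w_1,\dots,w_n),\quad H_i=s^{1-w_i}G_i. \tag{2.4}$$
By (2.2), $H$ extends smoothly to $s=0$. The function $P_i(y,v)=H_i(0,y,v)$ is a polynomial in $v$ and in those $y_j$ for which $w_j<w_i$. The auxiliary system is
$$\frac{dy}{d\tau}=Wy+P(y,v). \tag{2.5}$$

**Remark 1.** Let $Z=\partial_\tau+(Wy+P)\cdot\partial_y$, and let $\hat X,Y_j$ be the nilpotent approximation of (1.6). In the variables (2.3) we have $s\hat X=Z+v\cdot\partial_v$ and $sY_j=\partial_{v_j}$. Consequently, $Z,\partial_{v_1},\dots,\partial_{v_r}$ are bracket generating everywhere.

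## 3. Remainder effect evaluation

Suppose that $\rho\le a$ along a solution of (1.1) on an interval of length $h\le1$. By Gronwall's inequality, every motion with the same control and initial point deviates from this solution by at most
$$C_1Lh\,\Omega(2a), \tag{3.1}$$
provided that this number is less than $a$. The constant $C_1$ depends only on $f$.

In the next two lemmas $\Omega(\rho)=\rho^p$, $q\ge1$, and the constants may depend on $L$. The first lemma bounds from below the uncertainty that accumulates between measurements.

**Lemma 1.** Let $x(t)$ be a solution of (1.1), (1.4) on $[t',t'']\subset[0,1]$. The endpoints of the motions with the same control and initial point cover the ball of radius $c\int_{t'}^{t''}\rho^p\,dt$ about $x(t'')$.

*Proof.* Let $\Gamma_t$ be the flow of (1.1) from $t'$ to $t$ under this control. Let $K$ be a Lipschitz constant of all $\Gamma_t^{\pm1}$; it depends only on $f$. Define $\ell$ by
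$$\dot\ell=K^{-1}L\,(\rho-K\ell)_+^p,\qquad \ell(t')=0.$$
For $\|\xi\|\le1$ put $\tilde x(t)=\Gamma_t(x(t')+\ell(t)\xi)$. Along this curve $\tilde\rho\ge(\rho-K\ell)_+$, so
$$\|\dot{\tilde x}-f(\tilde x,u)\|\le K\dot\ell\le L\tilde\rho^{\,p}.$$
Thus $\tilde x$ is a motion, and the points $\tilde x(t'')$ cover the ball of radius $\ell(t'')/K$. Since $\rho$ is bounded, $\dot\ell\ge c\rho^p-C\ell$. Hence $\ell(t'')\ge c\int\rho^p\,dt$. ∎

The second lemma bounds from above the uncertainty that can be removed afterwards, whatever controls are used.

**Lemma 2.** Let $t'\in[0,1]$. Suppose that every point of a ball of radius $b$ is the initial point of a motion on $[t',1]$ that obeys (1.4) and satisfies
$$\|x(1)-\bar x\|+\int_{t'}^1\rho^p\,dt\le S.$$
Then $b\le CS^{1/q}$.

*Proof.* Since $b\le N_1$, we may assume that $S$ is small. We may also assume that $h=1-t'>0$.

If the target is resting, then $\|\dot x\|\le C\rho$. Hölder's inequality gives $\|x(t')-\bar x\|\le CS^{1/p}$, as required.

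Let the target be moving. For one of the given motions put $a=(h^{-1}\int_{t'}^1\rho^p\,dt)^{1/p}$, so that $ha^p\le S$. We have $\|\dot x-f(\bar x,0)\|\le C\rho$. Integrate $\dot x-f(\bar x,0)$ against the function $\min(t-t',1-t)$, and integrate the first term by parts with the primitive $x-\bar x$. This gives
$$\tfrac14h^2\|f(\bar x,0)\|\le C\int_{t'}^1\rho\,dt\le Cha.$$
Therefore
$$h\le Ca,\qquad h\le CS^{1/(p+1)}. \tag{3.2}$$
The speed is bounded, so for small $S$ the whole motion lies close to $(1,\bar x)$, where (2.1) applies.

Let $\mu$ be the maximum of $|z|_w$ along the motion. Integrate (2.1) backwards from $t=1$. Since $w_i-1\le D-1\le p$, we obtain from (2.2), (3.2) and Hölder's inequality that
$$|z_i(t)|\le CS+Ch\,(a+\mu)^{w_i-1},\qquad t\in[t',1]. \tag{3.3}$$
For the index and the moment at which $\mu$ is attained, this yields $\mu^{w_i}\le CS+Ca(a+\mu)^{w_i-1}$. Hence $\mu\le C(a+S^{1/D})$, and (3.3) with $i=n$ gives
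$$|z_n(t')|\le C\left(S+ha^{D-1}+hS^{(D-1)/D}\right).$$
By (3.2) and $q\ge1$,
$$ha^{D-1}=(ha^p)^{1/q}(h/a)^{1-1/q}\le CS^{1/q},\qquad hS^{(D-1)/D}\le CS^{\frac1{qD}+\frac{D-1}{D}}\le CS^{1/q}.$$
So $|z_n(t',\cdot)|\le CS^{1/q}$ on the whole ball. Near $(1,\bar x)$ the derivative of $z_n$ along a suitable fixed direction in $x$ is bounded away from zero. Thus $b\le CS^{1/q}$. ∎

## 4. Auxiliary lemmas

The lemmas of this section concern the unperturbed system. A solution of $\dot\gamma=f(\gamma,0)$ is called *free*. The first lemma is a standard quantitative form of local controllability; compare [13].

**Lemma 3.** There are positive constants $\varepsilon_0$, $h_0\le1/4$, $c_0$, $C$, depending only on $f$, with the following property. Let $\gamma$ be a free solution on $[t,t+h]$ with $h\le h_0$ and $\|\gamma\|\le\varepsilon_0$. Suppose that $e=\|x(t)-\gamma(t)\|\le c_0h^{2n}$. Then a continuous control vanishing at both ends brings (1.1) to $x(t+h)=\gamma(t+h)$, with $\|x-\gamma\|+\|u\|\le Ch^{-n}e$ throughout.

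*Proof.* Let $\Phi$ be the transition matrix of the linearization along $\gamma$. Then
$$\Phi(t+h,t+h-\theta)\,f_u(\gamma(t+h-\theta),0)=\sum_{i<n}\frac{\theta^i}{i!}B_i+O(\theta^n),\qquad B_i=A^iB+O(\varepsilon_0).$$
By (1.3), for small $\varepsilon_0$ every $\xi\in R^n$ can be written as $\sum_{i<n}B_i\xi_i$, with uniformly bounded linear maps $\xi\mapsto\xi_i$. Choose continuous $\varphi_j$ supported in $(0,1)$ with $\int\theta^i\varphi_j\,d\theta=i!\,\delta_{ij}$ for $0\le i,j<n$. Put
$$u(t+h-h\theta)=\sum_{j<n}h^{-j-1}\varphi_j(\theta)\,\xi_j.$$
If $K\ge1$ and $\|\xi\|\le Ke$, then $\|x-\gamma\|+\|u\|\le CKh^{-n}e$ and
$$\|x(t+h)-\gamma(t+h)-\xi\|\le C\,(e+hKe+K^2h^{-2n}e^2).$$
Take $K$ large and then $h_0,c_0$ small, so that the right-hand side is at most $Ke$. By Brouwer's theorem, the map $\xi\mapsto\xi-x(t+h)+\gamma(t+h)$ has a fixed point in the ball $\|\xi\|\le Ke$. ∎

**Remark 2.** We now fix a sufficiently small $\varepsilon$. A free solution $\gamma$ on $[0,1]$ that meets the ball $\|x\|<2\varepsilon$ satisfies $\|\gamma\|\le C\varepsilon$. Lemma 3 joins $x^0$ to $\gamma$ on $[0,h_0]$, and afterwards we put $u=0$. We call this the *initial stage*. By (3.1), for small $L$ its motions obey (1.4) and stay within $CL\,\Omega(C\varepsilon)$ of $\gamma$ for $t\ge h_0$.

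Lemma 3 corrects errors of size $h^{2n}$ in time $h$, whereas we need to correct errors of size $h^D$. For this we replace the free solution by an oscillating one. The idea comes from Coron's return method [16], and the next lemma is a periodic variant of the existence of nonsingular controls [17].

**Lemma 4.** There are $T>0$, $y^*\in R^n$ and continuous controls $v^0,\dots,v^n$ supported in $(0,T)$ with the following property. For the solution of (2.5) with $y(0)=y^*$ and $v=v^0+\sum_{j=1}^n\xi_jv^j$, the map $\xi\mapsto y(T)$ takes the value $y^*$ at $\xi=0$ and has an invertible derivative there.

*Proof.* For every bounded measurable $v$ on $[0,\infty)$, the system (2.5) has a unique bounded solution. Its components are found successively from
$$y_i(\tau)=-\int_\tau^\infty e^{w_i(\tau-\theta)}P_i(y(\theta),v(\theta))\,d\theta.$$
Write $\mathcal E(v)=y(0)$, and let $\mathcal R$ be the range of $\mathcal E$. The map $\mathcal E$ is polynomial on each finite-dimensional space of controls. It is also continuous under bounded almost everywhere convergence.

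Let $V$ run over the finite-dimensional spaces of continuous controls with compact support in $(0,\infty)$. We claim that some $\mathcal E|_V$ has rank $n$ at some point. Suppose not. By the Jacobian criterion for algebraic dependence, all the prime ideals
$$I_V=\{Q\in R[y]:\ Q\circ\mathcal E=0\text{ on }V\}$$
are then nonzero. Chains of prime ideals in $R[y]$ have bounded length, so this family has a minimal member $I_{V_0}$. Since $I_{V_0+V}\subset I_{V_0}\cap I_V$, it is contained in every $I_V$. By continuity, some nonzero polynomial $Q$ vanishes on $\mathcal R$.

A constant piece can be placed in front of any control. Hence $\mathcal R$ is invariant under the backward flow of (2.5) for every constant $v$. The smooth functions of $(\tau,y,v)$ that vanish on $R\times\mathcal R\times R^r$ therefore form a class preserved by $Z$, by the $\partial_{v_j}$ and by their brackets. By Remark 1, the differential of every such function vanishes on this set, so the class is preserved by all $\partial_{y_i}$. Then all derivatives of $Q$ vanish on $\mathcal R$, and $Q=0$. This contradiction proves the claim.

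We obtain $v^0,\dots,v^n$, supported in some $(0,T_0)$, such that $g(\xi)=\mathcal E(v^0+\sum\xi_jv^j)$ has an invertible derivative at zero. Let $\Psi(y,\xi)$ be the forward map of (2.5) over $[0,T_0]$ under these controls. The corresponding bounded solutions coincide after $T_0$, so $\Psi(g(\xi),\xi)$ is constant. Hence $\Psi_\xi=-\Psi_y\,g'$ is invertible at $(g(0),0)$.

For $T\ge T_0$ extend $v^0|_{[0,T]}$ periodically. By uniqueness its bounded solution is $T$-periodic, and its initial value $y^*$ tends to $g(0)$ as $T\to\infty$. So $\Psi_\xi(y^*,0)$ is invertible for large $T$. The flow over $[T_0,T]$ is a diffeomorphism independent of $\xi$, and the lemma follows. ∎

Put $\lambda=e^{-T}$. For small $s>0$, let $x^*(s)$ be the point whose coordinates (2.3) at time $1-s$ are $y=y^*$.

**Lemma 5.** There are $s_0\in(0,1/2]$, $\eta\in(0,1]$ and $C_0\ge1$, with $2C_0s_0<\varepsilon$, such that the following holds. Let $0<s\le s_0$ and
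$$\|x(1-s)-x^*(s)\|\le\eta s^D. \tag{4.1}$$
Then there is a continuous control on $[1-s,1]$, vanishing at all moments $1-\lambda^js$, $j\ge0$, for which the solution of (1.1) satisfies
$$x(1-\lambda^js)=x^*(\lambda^js)\quad(j\ge1),\qquad \rho(t)\le C_0(1-t).$$

*Proof.* Let $\Pi(s,y,\xi)$ be the value at $\theta=T$ of the solution of
$$\frac{dy}{d\theta}=Wy+H\Big(se^{-\theta},y,v^0(\theta)+\sum_j\xi_jv^j(\theta)\Big)$$
with initial value $y$. This map is smooth near $(0,y^*,0)$. By Lemma 4 and the implicit function theorem, the equation $\Pi=y^*$ has a small solution $\xi(s,y)$ for all $(s,y)$ near $(0,y^*)$.

Since $w_i\le D$, condition (4.1) implies $\|y-y^*\|\le C\eta$. For small $\eta,s_0$ we use $\xi(s,y)$ on the first period and $\xi(\lambda^js,y^*)$ on the later ones. Then $y$ and $v$ stay uniformly bounded, and (2.3) gives $\rho\le C_0(1-t)$. Finally, decrease $s_0$ if necessary. ∎

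## 5. Theorem 1 proof

*Lower estimates.* Fix any $L>0$ and a strategy with $m$ measurements and guaranteed miss $E$. For $0\le k\le m$ put
$$S_k=E+\sup\int_{t_k}^1\rho^p\,dt,$$
where the supremum is over the motions of the strategy with $F=0$ after $t_k$. By (1.4), $S_k\le C$. Since $x^0\ne\bar x$ and the speed is bounded, $S_0\ge c$.

Take one of the motions in the definition of $S_k$, and let $J=\int_{t_k}^{t_{k+1}}\rho^p\,dt$. The moment $t_{k+1}$ and the control up to it have already been chosen at $t_k$. By Lemma 1, every point of a ball of radius $cJ$ is therefore reached at $t_{k+1}$ by a motion of the same strategy.

If $k=m$, this gives $cJ\le E$, so $S_m\le CE$.

If $k<m$, continue each of these motions with $F=0$. Lemma 2 applies with $S=S_{k+1}$ and gives $J\le CS_{k+1}^{1/q}$. Consequently,
$$S_k\le S_{k+1}+CS_{k+1}^{1/q}\le CS_{k+1}^{1/q}.$$
Thus $S_{k+1}\ge cS_k^q$, where we may assume $c<1$. It follows that $E\ge C^{-1}c^{\,1+q+\dots+q^m}$, which proves both lower estimates.

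*Upper estimates for a moving target.* If (4.1) holds, then by (3.1) the motions under the control of Lemma 5 deviate from the unperturbed solution by at most $C_2Ls^{p+1}$, provided that this number is less than $s$. Here $C_2$ is independent of $L$. With $K=(C_2L/\eta)^{1/D}$, this bound equals $\eta(Ks^q)^D$.

Suppose that, for some $s_1\le s_0$,
$$Ks_1^{q-1}\le\lambda^2,\qquad \|x(1-s_1)-x^*(s_1)\|\le\eta s_1^D. \tag{5.1}$$
For small $L$ both conditions hold with $s_1=s_0$. Indeed, it suffices to use the initial stage with the free solution passing through $x^*(s_1)$ at time $1-s_1$.

Define $s_{k+1}$ as the number of the form $\lambda^js_k$, with integer $j$, that lies in $[Ks_k^q,\lambda^{-1}Ks_k^q)$. By (5.1) and induction,
$$\frac{s_{k+1}}{s_1}\le\lambda\Big(\frac{s_k}{s_1}\Big)^q. \tag{5.2}$$
In particular, $j\ge1$.

Measure the state at $t_k=1-s_k$, and apply the control of Lemma 5 until the next measurement. The unperturbed solution arrives at $x^*(s_{k+1})$. The deviation is at most $\eta(Ks_k^q)^D\le\eta s_{k+1}^D<s_k$, so (4.1) holds again. The restrictions (1.4) hold because $\rho\le2C_0s_0<\varepsilon$. The control is continuous because its pieces vanish at the moments $t_k$.

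After the $m$-th measurement the last control is kept up to $t=1$, and the miss is at most $s_m$. By (5.2), $s_m\le\frac12\lambda^{1+q+\dots+q^{m-2}}$, with an empty sum for $m=1$. This gives the upper estimates in (1.7) and (1.8).

*Upper estimate for a resting target.* Here $p>1$. Use the initial stage with $\gamma\equiv\bar x$. Put $h_k=2^{-k}h_0$ and $t_k=1-2h_k$ for $1\le k\le m$. Then $\|x(t_1)-\bar x\|\le e_1$, where $e_1=CL\varepsilon^p$.

Suppose that $\|x(t_k)-\bar x\|\le e_k$ and that $h_k^{-2n}e_k$ is sufficiently small. Apply Lemma 3 on $[t_k,t_k+h_k]$, and put $u=0$ afterwards if $k=m$. Along the unperturbed solution $\rho\le Ch_k^{-n}e_k$. By (3.1), the distance from $\bar x$ at $t_{k+1}$ is at most
$$CL(h_k^{-n}e_k)^p\le K_1^ke_k^p=:e_{k+1},$$
where $K_1\ge1$ can be chosen uniformly for bounded $L$.

Since $\sum kp^{-k}<\infty$, we have $e_k\le(Ce_1)^{p^{k-1}}$. If $e_1$ is small, all the numbers $h_k^{-2n}e_k$ are therefore small. The construction continues under (1.4), and $E_m\le e_{m+1}\le\exp(-cp^m)$. Theorem 1 is proved. ∎

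**Corollary.** Let (1.2) and (1.3) hold, let $\Omega(\rho)=\rho^p$ with $p\ge2n$, and let $L>0$ be arbitrary. There is $\varepsilon>0$ such that, for all distinct $x^0,\bar x$ of norm less than $\varepsilon$, the estimates (1.7) hold for all sufficiently large $m$.

*Proof.* Here $q>1$. For a resting target the preceding argument needs only that $\varepsilon$, and with it $e_1$, be small.

For a moving target, the first condition in (5.1) holds for small $s_1$. It remains to achieve the second one with a fixed number of additional measurements. Let $\gamma$ be the free solution through $x^*(s_1)$ at time $1-s_1$. Lemma 5 implies $x^*(s)=\bar x-sf(\bar x,0)+O(s^2)$. Hence, if first $\varepsilon$ and then $s_1$ are taken small, $\|\gamma(1-s)-\bar x\|\le s$ for $s_1\le s\le1$.

Suppose that the distance from $\gamma$ at time $1-2h$ is at most $c_0h^{2n}$, where $s_1\le h\le h_0$. By Lemma 3 and (3.1), one correction makes the distance at $1-h$ at most
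$$CLh^{p+1}\le c_0(h/2)^{2n},$$
provided that $h\le h_1$. The number $h_1\le h_0$ depends on $L$ but not on $\bar x$.

Apply this step for the numbers $h=2^js_1\le h_1$, $j\ge0$, in decreasing order. The initial stage provides the first hypothesis once $CL\varepsilon^p\le c_0(h_1/2)^{2n}$. The final distance $CLs_1^{p+1}$ is less than $\eta s_1^D$ for small $s_1$, because $p+1>D$. ∎

**Remark 3.** The order at a moving target is not determined by the linear approximation. A linear system has $D=\kappa+1$, so $D=4$ for three integrators. For
$$\dot x_1=u,\qquad \dot x_2=x_1,\qquad \dot x_3=x_2+u^2,$$
the bracket $[Y,[Y,X]]$ supplies the third direction, and $D=3$. The nonlinear term raises the order from $(p+1)/4$ to $(p+1)/3$ when $p>3$.

## 6. Theorem 2 proof

By Brunovský's theorem [18], an invertible linear change from $x-\bar x$ to $\xi$ and an invertible linear feedback change from $u$ to $v$ reduce the linear approximation at $(\bar x,0)$ to chains of integrators:
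$$\dot\xi_{i,j}=\xi_{i,j+1}\quad(j<k_i),\qquad \dot\xi_{i,k_i}=v_i,\qquad \max_ik_i=\kappa. \tag{6.1}$$
Write (6.1) as $\dot\xi=A_0\xi+B_0v$. By concavity, $\omega(\rho)/\rho$ is nonincreasing.

*Sufficiency.* For $L\le1$ and $\rho\le1$, the nonlinear terms of $f$ together with $F$ are bounded by $C\rho\,\omega(\rho)$. Choose a matrix $M_0$ and an inner product, with norm $|\cdot|$, such that
$$\langle(A_0+B_0M_0)y,y\rangle\le-|y|^2.$$
For a locally Lipschitz function $h(t)\in(0,1]$ put
$$\xi_{i,j}=h^{k_i-j+1}y_{i,j},\qquad v=M_0y,\qquad d\tau=dt/h.$$
Then $\rho\le C|y|$. With a constant $C_3\ge1$ independent of the function $h$, we have almost everywhere
$$\frac{d|y|}{d\tau}\le\Big(-1+C_3|\dot h|+C_3h^{1-\kappa}\omega(|y|)\Big)|y|. \tag{6.2}$$

Take $\alpha=1/(4C_3)$ and define, for $\tau\ge0$,
$$b(\tau)=b_0e^{-\alpha\tau},\qquad h=\big(4C_3\,\omega(b(\tau))\big)^{1/(\kappa-1)},\qquad t=1-\int_\tau^\infty h\,d\tau'. \tag{6.3}$$
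The integral converges by (1.9). For $\omega(\rho)=\rho$ this is an exponential change of time, as in [1]. Choose $b_0$ so small that $h\le1$, that $\tau=0$ corresponds to a moment $t_*>1/2$, and that $|y|\le b_0$ implies $\rho<\min(1,\varepsilon)$.

Since $0\le b\,\omega'(b)\le\omega(b)$ almost everywhere, $|\dot h|=|d\ln h/d\tau|\le\alpha$. As long as $|y|\le b(\tau)$, inequality (6.2) therefore gives $d|y|/d\tau\le-|y|/2$. As $\alpha<1/2$, the inequality $|y|<b(\tau)$ persists if it holds at $t_*$. In that case $\rho\to0$.

The resulting control has the form $M(t)(x-\bar x)$ on $[t_*,1)$. Extend $M$ continuously to $[0,1)$, with $M=0$ on $[0,1/2]$. Let $u^0$ be the control of the initial stage with $\gamma\equiv\bar x$. By Gronwall's inequality, $\rho\le CL$ on $[1/2,t_*]$. So for small $L$ the restrictions hold and $|y(t_*)|<b_0$. The control is exact.

*Necessity.* Suppose that the integral diverges and that $U$ is exact for some $L>0$. We let the remainder act as the evader in a differential game, in the spirit of [19].

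Divergence implies $\omega(\rho)/\rho\to\infty$ as $\rho\to0$. Choose $0<\rho_0<\|x^0-\bar x\|$ so that the nonlinear terms of $f$ are at most $\frac L2\rho\,\omega(\rho)$ for $\rho\le2\rho_0$. In this area $F$ can cancel them and add a further term to the first equation of a longest chain in (6.1). Dropping the number of this chain, we obtain
$$\dot\xi_1=\xi_2+\sigma\delta\rho\,\omega(\rho),\qquad \dot\xi_j=\xi_{j+1}\quad(1<j<\kappa),\qquad \dot\xi_\kappa=v,\qquad |v|\le C_4\rho. \tag{6.4}$$
Here $\delta>0$ is fixed and the sign $\sigma=\pm1$ is at our disposal. For either sign the closed system is continuous, so it has solutions. From now on $\xi=(\xi_1,\dots,\xi_\kappa)$.

We claim that a motion with $\rho=\rho_0$ at some moment before $1$ can be continued so as to reach $\rho=2\rho_0$ before $1$. Suppose not. Then (6.4) remains available up to $t=1$. If $\xi=0$ at the starting moment, then $\dot\xi_1\ne0$ there. So we can reach a moment $t_0<1$ with $\xi(t_0)\ne0$. Put
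$$\|\xi\|_h=\sum_{j=1}^\kappa h^{j-\kappa}|\xi_j|,\qquad b_k=6^{-k}b_0,\qquad h_k=\Big(\frac{\delta\,\omega(b_k)}{3C_4}\Big)^{1/(\kappa-1)},\qquad t_{k+1}=t_k+h_k.$$
Choose $b_0>0$ so small that $6C_4h_0\le1$ and $\|\xi(t_0)\|_{h_0}\ge b_0$.

Assume that $t_k<1$ and $\|\xi(t_k)\|_{h_k}\ge b_k$. With the convention $\operatorname{sign}0=1$, use $\sigma=\operatorname{sign}\xi_1(t_k)$ on the $k$-th step. Define $\psi$ by
$$\dot\psi_1=0,\qquad \dot\psi_j=-\psi_{j-1}\quad(j>1),\qquad \psi_j(t_k)=h_k^{j-\kappa}\operatorname{sign}\xi_j(t_k).$$
On this step $|\psi_j|\le3h_k^{j-\kappa}$, and (6.4) gives
$$\frac{d}{dt}(\psi\cdot\xi)=h_k^{1-\kappa}\delta\rho\,\omega(\rho)+\psi_\kappa v\ \ge\ 3C_4\,\rho\Big(\frac{\omega(\rho)}{\omega(b_k)}-1\Big)\ \ge\ -3C_4b_k.$$
The last inequality holds because the bracket is nonnegative for $\rho\ge b_k$ and is always at least $-1$.

Thus $\psi\cdot\xi\ge b_k/2$ throughout the step, and hence $\|\xi\|_{h_k}\ge b_k/6=b_{k+1}$. The norm $\|\xi\|_h$ does not decrease when $h$ decreases, so the induction continues.

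Divergence of the integral in (1.9) gives $\sum h_k=\infty$. Finitely many steps therefore cover $[t_0,1)$, and $\xi$ stays away from zero on the last one. This contradicts exactness and proves the claim.

By exactness, any motion with $\rho>\rho_0$ can be continued to $\rho=\rho_0$ before $t=1$. Alternating this with the claim, we obtain a motion on an interval $[0,t^*)$ along which $\rho$ has no limit at $t^*$. If $t^*=1$, this contradicts exactness. If $t^*<1$, then $x$ has a limit at $t^*$ because its speed is bounded. So does $\rho$, by the continuity of $U$, which is again a contradiction. Theorem 2 is proved. ∎

## 7. Practical example

The interorbital flight of [1] is described by
$$\dot x_1=x_2,\qquad \dot x_2=-\frac{\nu}{(r_0+x_1)^2}+\frac{(\chi_0+x_3)^2}{(r_0+x_1)^3}+a_ru,\qquad \dot x_3=(r_0+x_1)a_\psi u. \tag{7.1}$$
The variables are the deviations of the radius, radial velocity and angular momentum from a circular orbit of radius $r_0$, and $\chi_0^2=\nu r_0$. The constants $a_r,a_\psi$ fix the direction of thrust. We take $N_1<r_0$. A calculation gives
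$$\det(B,AB,A^2B)=-\frac{\nu a_\psi}{r_0^2}\,(a_r^2+4a_\psi^2),$$
so (1.3) holds when $a_\psi\ne0$. Then $\kappa=3$ and $D\le4$ near the origin. Since $[Y,[Y,X]]=0$, the brackets of length at most three span at most four of the five dimensions. Hence $D=4$.

The target simulated in [1] is $(\bar x_1,0,0)$ with $\bar x_1\ne0$. It is moving, because
$$f_2(\bar x,0)=-\frac{\nu\bar x_1}{(r_0+\bar x_1)^3}\ne0.$$
The circular orbit of the same radius is the resting target $(\bar x_1,0,\sqrt{\nu(r_0+\bar x_1)}-\chi_0)$.

The remainder in [1] has order $p=11$, so the Corollary applies for small $\bar x_1$. The optimal order of convergence is $3$ for the first target and $11$ for the second. For $p=3$ and small $L$, the guaranteed misses are $\exp(-\Theta(m))$ and $\exp(-\Theta(3^m))$, respectively. By Theorem 2, an exact transfer to the circular orbit under a small remainder of size $\rho(\ln1/\rho)^{-\beta}$ is possible precisely when $\beta>2$.

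## 8. Conclusions

When $q>1$, the order of the remainder and the Lie brackets at the target determine the best order of convergence in the number of measurements. An arbitrarily small drift at the target lowers this order from $p$ to $(p+1)/D$. At a resting target with $\kappa\ge2$, the limit of exact transfer by the first approximation is the Dini condition (1.9).

The lower estimates use the freedom of the remainder to depend on time. They do not address stationary remainders, which a controller might partly identify from its measurements. Moving targets with $q<1$ are not treated here.

## References

1. A. N. Kvitko, O. S. Firyulina, A. S. Eremin, "Solving boundary value problem for a nonlinear stationary controllable system with synthesizing control," arXiv preprint, February 2017.
2. A. N. Kvitko, "Solving a local boundary value problem for a nonlinear nonstationary system in the class of feedback controls," *Zh. Vychisl. Mat. Mat. Fiz.* 58:1 (2018), 70–82.
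3. A. N. Kvitko, "A method for solving a local boundary-value problem for a nonlinear controlled system," *Avtomat. i Telemekh.* (2020), no. 2, 48–61.
4. Y. Song, Y. Wang, J. Holloway, M. Krstić, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica* 83 (2017), 243–251.
5. B. Zhou, Y. Shi, "Prescribed-time stabilization of a class of nonlinear systems by linear time-varying feedback," *IEEE Trans. Automat. Control* 66 (2021), 6123–6130.
6. Y. Song, H. Ye, F. L. Lewis, "Prescribed-time control and its latest developments," arXiv:2210.12712.
7. R. Aldana-López, R. Seeber, H. Haimovich, D. Gómez-Gutiérrez, "On inherent limitations in robustness and performance for a class of prescribed-time algorithms," *Automatica* 158 (2023), 111284.
8. O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen, "Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484.
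9. S. Jafarpour, "On small-time local controllability," arXiv:1604.02432.
10. J. V. Breakwell, "The spacing of corrective thrusts in interplanetary navigation," *Adv. Astronaut. Sci.* 7 (1961).
11. P. Lucibello, G. Oriolo, "Robust stabilization via iterative state steering with an application to chained-form systems," *Automatica* 37 (2001), 71–79.
12. R. Padmanabhan, M. Ornik, "Finite-time reachability for constrained, partially uncontrolled nonlinear systems," arXiv:2604.08327.
13. F. Marbach, "Time-iteration methods for controllability," arXiv:2602.19272.
14. A. Bellaïche, "The tangent space in sub-Riemannian geometry," in *Sub-Riemannian Geometry*, Progr. Math. 144, Birkhäuser, 1996, 1–78.
15. F. Jean, "Control of nonholonomic systems and sub-Riemannian geometry," arXiv:1209.4387.
16. J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Systems* 5 (1992), 295–312.
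17. E. D. Sontag, "Universal nonsingular controls," *Systems Control Lett.* 19 (1992), 221–224.
18. P. Brunovský, "A classification of linear controllable systems," *Kybernetika* 6 (1970), 173–188.
19. L. S. Pontryagin, E. F. Mishchenko, "The problem of the escape of one controlled object from another," *Dokl. Akad. Nauk SSSR* 189 (1969), 721–723.
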